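# A SHORT PROOF OF THE LIMIT SET THEOREM FOR THE CONTINUOUS GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Tanabe's theorem on the continuous gradient projection method. The objective and the constraints are of class $C^2$, and the constraints have full rank on the feasible set. The theorem says that a bounded trajectory from a feasible non-critical point exists for all positive time, and that its limit set is a compact connected subset of the boundary of the critical set. One differential inequality for the speed shows both that the limit points are critical and that they lie on this boundary. Invariance of limit sets, continuous dependence, uniqueness of solutions and Barbălat's lemma are not used.

## 1. Introduction

A direct proof is presented of the main convergence theorem of Tanabe [10, Theorem 5]. The theorem locates the limit points of a bounded trajectory of the projected gradient system, for a $C^2$ maximization problem with constraints of full rank.

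Two arguments are in common use for showing that such limit points are critical. The first, due to LaSalle [6] and followed in [10], restarts the system at a limit point and uses the invariance of the limit set; see Messias and Silva [7, § 5] for a recent account. The second applies Barbălat's lemma [2], [4] to the squared speed; see Niu [9, Proposition 3.2] and also [5, Remark 6.3.2]. In either case a further argument is needed to exclude the interior of the critical set. That step is omitted in [10].

We replace both steps by one observation: the speed of a bounded trajectory decays at most exponentially. Hence a trajectory which is moving never stops, and the objective must still increase by at least a fixed multiple of the present squared speed. Since the remaining increase tends to zero, so does the speed.

The device itself is classical. Pointwise bounds are drawn from integral bounds in a similar way in the uniform Gronwall lemma [11], and an exponentially weighted speed is monotone, in the opposite direction, for gradient flows of semiconvex functions [1, § 2.4]. The nearest relative of our argument is the fact that $w, w'\in L^2(0,\infty)$ implies $w(t)\to0$ (see [3] and [4, § 2]). Our contribution is to obtain the whole inclusion in Tanabe's theorem from a single chain of inequalities. The proof is in § 3, and it is compared with the earlier ones in § 4.

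## 2. The Statement of the Problem

As in [10], inequality constraints are turned into equalities by squared slack variables. The problem is then to maximize $f:R^N\to R$ on the closed set

$$V\equiv\{X\in R^N;\ G(X)=0\},\qquad G:R^N\to R^m .$$

**Assumption.** Throughout the paper,

1) $f$ and $G$ are of class $C^2$;
2) the Jacobian matrix $J(X)$ of $G$ has rank $m$ at every $X\in V$.

Thus $V$ is a manifold with tangent space $\ker J(X)$ at $X$. A point $X\in V$ is *critical* if $\nabla f(X)$ is orthogonal to this space. Let $C_f$ be the set of critical points and $\partial C_f$ its boundary relative to $V$. This is contained in the boundary relative to $R^N$, so our result covers both readings of the symbol.

On the open set $U\supset V$ where $JJ^t$ is nonsingular, the matrix $P\equiv I-J^t(JJ^t)^{-1}J$ is the orthogonal projection onto $\ker J$. Tanabe's system is

$$dX/dt=\Psi(X),\qquad \Psi\equiv P\,\nabla f. \tag{1}$$

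The field $\Psi$ is of class $C^1$ on $U$. From $JP=0$ and $P=P^t=P^2$ we have

$$J\Psi=0,\qquad \langle\nabla f,\Psi\rangle=\|\Psi\|^2,\qquad C_f=\{X\in V;\ \Psi(X)=0\}. \tag{2}$$

By a *solution* we mean a solution $X:[0,M)\to U$ of (1) which cannot be continued to the right. When $M=\infty$, its *positive limit set* $\Gamma$ consists of the limits of the convergent sequences $X(t_k)$ with $t_k\to\infty$. The distance from a point $X$ to a set $A$ is written $\rho(X,A)$.

The only result on differential equations that we quote is Peano's theorem: a continuous vector field on an open subset of $R^N$ has a local integral curve through each point.

## 3. Theoretical Bases

The following is Theorem 5 of [10].

**Theorem 1.** *Under the Assumption, let $X(t)$, $t\in[0,M)$, be a bounded solution of (1) with $X(0)\in V-C_f$. Then $M=\infty$, and $\Gamma$ is a nonempty compact connected subset of $\partial C_f$.*

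*Proof.* 1) *Existence for all time.* By Eq. (2), $G(X(t))$ is constant. Hence the closure $K$ of the trajectory is a compact subset of $V$, and the speed $\|\Psi(X(t))\|$ is bounded. If $M$ were finite, $X(t)$ would therefore have a limit in $K$ as $t\to M$, and a local integral curve from that limit would continue the solution. Thus $M=\infty$.

2) *The inclusion $\Gamma\subset\partial C_f$.* Put $u(t)\equiv\|\Psi(X(t))\|^2$. By Eq. (2), $u$ is the derivative of $f(X(t))$. As $f$ is bounded on $K$, it follows that $f(X(t))$ increases to a finite limit $l$. Choose $c>0$ such that $2\|D\Psi\|\leqq c$ on $K$, where $\|D\Psi\|$ is the operator norm of the Jacobian matrix of $\Psi$. Then

$$u'=2\langle\Psi,(D\Psi)\Psi\rangle\geqq-cu, \tag{3}$$

that is, $e^{ct}u(t)$ is nondecreasing. Comparing time $t$ with time $0$ and with the times $\tau\geqq t$, we obtain

$$0<e^{-ct}u(0)\leqq u(t)=c\int_t^\infty e^{-c(\tau-t)}u(t)\,d\tau\leqq c\int_t^\infty u(\tau)\,d\tau=c\,[\,l-f(X(t))\,]. \tag{4}$$

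So $u(t)$ is always positive and tends to zero. Every point of $\Gamma$ is therefore a critical point and a limit of non-critical points of $V$. This means that $\Gamma\subset\partial C_f$.

3) *Compactness and connectedness.* This step is standard for any bounded continuous curve. The set $\Gamma=\bigcap_{T\geqq0}\overline{X([T,\infty))}$ is a nested intersection of nonempty compact sets, so it is nonempty and compact. Suppose that it is the union of disjoint nonempty closed sets $A$ and $B$. The continuous function $\rho(X(t),A)-\rho(X(t),B)$ takes each sign at arbitrarily late times, so it vanishes at some times $t_k\to\infty$. A cluster point $p$ of $X(t_k)$ lies in $\Gamma=A\cup B$ and satisfies $\rho(p,A)=\rho(p,B)$. Both distances are then zero, so $p\in A\cap B$, a contradiction. This completes the proof.

The related assertions of [10] on monotonicity, convergence and stability require no further tools. The first is part of [10, Theorem 4], where it is derived from uniqueness.

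**Corollary 2.** *Any solution with $X(0)\in V-C_f$, bounded or not, stays in $V$ and satisfies $df(X(t))/dt=\|\Psi(X(t))\|^2>0$ on $[0,M)$.*

*Proof.* Feasibility and the equality follow from Eq. (2). For $T<M$, choose $c$ as above for the compact arc $X([0,T])$. Then Eq. (3) holds on $[0,T]$ and gives $u(T)\geqq e^{-cT}u(0)>0$.

The next two corollaries correspond to Corollary 8 and Theorems 9 and 11 of [10]. Their deduction from Theorem 1 is essentially Tanabe's, and is included for completeness.

**Corollary 3.** *Under the hypotheses of Theorem 1, $\rho(X(t),\Gamma)\to0$. If the critical points in $K$ are isolated, then $X(t)$ converges to one of them.*

*Proof.* Every sequence $t_k\to\infty$ has a subsequence along which $X(t_k)$ converges to a point of $\Gamma$. This gives the first assertion. The second follows because a nonempty connected set of isolated points is a single point.

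A compact set $S\subset V$ is *stable* if, for each neighbourhood of $S$, all solutions starting in $V$ close enough to $S$ remain in that neighbourhood. It is *asymptotically stable* if, in addition, $\rho(X(t),S)\to0$ for all solutions starting in $V$ close enough to $S$.

**Corollary 4.**

1) *Let $\hat C$ be a nonempty compact connected set of local maximum points of $f$ on $V$, with a neighbourhood containing no other critical point. Then $\hat C$ is asymptotically stable.*
2) *A point $p\in V$ which is not a local maximum point is not asymptotically stable. If some neighbourhood of such a point contains no critical point different from $p$, then $p$ is not stable.*

*Proof.* 1) Let $b$ be the least value of $f$ on $\hat C$. The part of $\hat C$ where $f=b$ is closed, and it is open in $\hat C$ by local maximality. So $f=b$ on $\hat C$. Take an open neighbourhood $O\subset V$ of $\hat C$ on which $f\leqq b$ and which contains no other critical point. A point of $O$ with $f=b$ is a local maximum point, hence critical. Thus $f<b$ on $O-\hat C$.

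For all small $\varepsilon>0$ the compact set $\{X\in V;\ \rho(X,\hat C)\leqq\varepsilon\}$ lies in $O$, and there is $a<b$ such that $f\leqq a$ on its part where $\rho(X,\hat C)=\varepsilon$. Since $f$ does not decrease, a solution starting in the neighbourhood $\{X\in V;\ \rho(X,\hat C)<\varepsilon,\ f(X)>a\}$ never reaches that part. This proves stability. If such a solution starts outside $\hat C$, then $\Gamma\subset\hat C$ by Theorem 1, and Corollary 3 applies. If it starts in $\hat C$, it stays there because $f\geqq b$ along it, and it exists for all time by step 1) of the proof of Theorem 1.

2) Arbitrarily near $p$ there are initial points $X(0)\in V$ with $f(X(0))>f(p)$. The corresponding solutions cannot have $p$ as a limit point, which gives the first assertion. Under the additional hypothesis, stability would confine one of these solutions to a compact set with no critical point different from $p$. Theorem 1 would then give $\Gamma=\{p\}$, which is impossible.

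## 4. Comparison and Example

Steps 1) and 3) of the proof of Theorem 1 are routine and are needed in the earlier approaches as well. The difference lies in step 2), and is shown in Table 1.

**Table 1.**

| | Invariance argument | Barbălat argument | Present proof |
|---|---|---|---|
| Limit points are critical | solutions restarted at limit points, continuous dependence, constancy of $f$ on $\Gamma$ | a bound on $u'$, followed by Barbălat's lemma | Eq. (4) |
| They are not interior to $C_f$ | separate argument, such as backward uniqueness | separate argument, such as backward uniqueness | Eq. (4) |
| Resulting bound on $u$ | none | $O((l-f)^{1/2})$, by [4, Theorem 8] | $c\,(l-f)$ |

The earlier arguments are brief once their auxiliary theorems are granted. But continuous dependence and backward uniqueness are ordinarily proved by applying an inequality of the form (3) to the squared distance between two solutions. The Barbălat argument already contains the computation of $u'$. When these proofs are written out in full, they contain the same kind of calculation as ours, followed by further work. Applied to the speed of the given solution, the calculation finishes the proof by itself.

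The constants in Eq. (4) cannot be improved in general.

**Example.** To maximize $f=-x_1^2/2$ subject to $x_2=0$.

Here $\Psi=(-x_1,0)$ and $\|D\Psi\|=1$, so we may take $c=2$. The solution from $(1,0)$ is $X(t)=(e^{-t},0)$. We have $l=0$ and $u(t)=e^{-2t}=2[\,l-f(X(t))\,]$. Both weak inequalities in Eq. (4) are equalities for every $t$.

## 5. Concluding Remark

Tanabe's theorem has been obtained under its original hypotheses from local existence, compactness and one-variable calculus. The proof uses the $C^2$ hypothesis through the bound on $D\Psi$. It does not cover data which are only of class $C^1$, for which Barbălat's lemma still gives $\Gamma\subset C_f$.
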